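# What Normalised Inductive Confidence Machines Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inductive Confidence Machine (ICM) adapts the width of its intervals by fitting a second Ridge Regression to the logarithms of the training residuals. We ask what this second regression estimates. Its target turns out to be the test error divided by the predictive variance. This holds for every bounded kernel, ridge parameter and distribution of the attributes, at the rate of an independent sample up to logarithmic factors, provided the labels are noisy and the test error is moderate. Under the Bayesian model of Ridge Regression the target is the *reciprocal* of the correct scale, so that the intervals are made narrowest where they should be widest. Deleted residuals remove the defect. The main tool is a leave-one-out bound for kernel Ridge Regression that assumes neither stability nor any structure in the attributes.

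## 1 Introduction

An ICM, now usually called a split conformal predictor, turns a regression rule $f$ into intervals with guaranteed coverage probability. In its simplest form all the intervals have the same width. Papadopoulos, Proedrou, Vovk and Gammerman (2002), who introduced it, also proposed a way of varying the width. Ridge Regression (RR) is run a second time, on the labels $\ln|y_i-f(x_i)|$, and the width at $x$ is made proportional to $e^{\mu(x)}$, where $\mu$ is the second fit. We call $\mu$ the *normaliser*. Variants of this construction are now standard (Papadopoulos & Haralambous, 2011; Lei et al., 2018).

The residuals are normally taken from the examples on which $f$ was trained, so they are too small. If they were all too small by the same factor, no harm would be done, since calibration cancels a constant factor. But RR follows a label most closely where the other examples say least about it. What, then, does the normaliser learn?

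Let $w(x)$ be the predictive variance of RR in units of the noise variance. It is a function of the attributes alone and is defined whether or not the Bayesian model holds. We prove three things.

- The normaliser estimates the regression of $\ln|\text{test error}|-\ln w(x)$ on $x$. With deleted residuals it estimates the regression of $\ln|\text{test error}|$, as was intended.
- Under the Bayesian model the correct width is proportional to $\sqrt{w(x)}$, and the normaliser aims at $1/\sqrt{w(x)}$.
- A similar inversion holds for the training residuals of every Bayes rule with a log-concave prior and Gaussian noise.

Section 2 gives the definitions. Section 3 proves the leave-one-out bound, Section 4 identifies the normaliser, and Section 5 derives the consequences for the intervals.

We end this section with the earlier work. Regression on logarithms of residuals goes back at least to Harvey (1976). Romano, Patterson and Candès (2019) point out that training residuals are biased downwards and that this costs the normalised ICM some adaptivity. Dewolf, De Baets and Waegeman (2023) relate conditional validity to the quality of a given normaliser. It is a textbook fact that leverage lowers the variance of a least squares residual and raises that of a prediction error, and the variance of a single RR residual under the Bayesian model is equally elementary. Fadnavis (2026) builds leverage into the strangeness measure, and Papadopoulos (2023) does so with the predictive variance. Fitting a variance model to deleted residuals was proposed by Cawley et al. (2004). Our contribution is to identify, with finite-sample bounds, what the whole two-stage procedure estimates.

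The difficulty is that the residuals are dependent and the logarithm is singular. Uniform stability (Bousquet & Elisseeff, 2002) helps only when the ridge parameter is so large that $w\approx1$ and the effect disappears. Steinberger and Leeb (2023) and Amann (2025) obtain general leave-one-out results with stability as a hypothesis. The high-dimensional results of Rahnama Rad, Zhou and Maleki (2020) and Patil, Rinaldo and Tibshirani (2022) take the attributes to be Gaussian or linear images of independent variables. Proposition 1 needs none of these conditions. To our knowledge it is the first leave-one-out bound at essentially the parametric rate whose constant is uniform over kernels, ridge parameters and distributions of the attributes.

## 2 Normalised Inductive Confidence Machine

Examples $z=(x,y)$, with $y\in\mathbb R$, are drawn independently from a distribution $P$. To cover Bayesian models we allow $P$ itself to be random. The examples are then i.i.d. given $P$, and $\mathbf E$ includes the average over $P$. The proper training set is $T=(z_1,\dots,z_m)$, with $m\ge3$, and $k$ further examples form the calibration set. The symbols $\operatorname{Var}$ and $\operatorname{Cov}$ refer to a new example from $P$, with $P$ and $T$ held fixed.

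Fix a kernel $K$ with $K(x,x)\le\kappa$ and a ridge parameter $a>0$. For a sample $S$ with kernel matrix $K_S$, label vector $y_S$ and $\mathbf k_S(x)=(K(x,x_i))_{i\in S}$, put

$$
f_S(x):=\mathbf k_S(x)^\top(K_S+aI)^{-1}y_S,\qquad R_S(z):=y-f_S(x),
$$

$$
c_S(x,x'):=K(x,x')-\mathbf k_S(x)^\top(K_S+aI)^{-1}\mathbf k_S(x'),\qquad w_S(x):=1+\frac{c_S(x,x)}a .
$$

Thus $0\le\ln w_S\le\Lambda:=\ln(1+\kappa/a)$. Write $b(x,x'):=c_S(x,x')/(a\,w_S(x'))$. This is the coefficient of $y'$ in $f_{S\cup z'}(x)$. The standard updating formulas for Gaussian conditioning (see Rasmussen & Williams, 2006) are the algebraic identities

$$
R_{S\cup z'}(z)=R_S(z)-b(x,x')R_S(z'), \tag{1}
$$

$$
w_{S\cup z'}(x)=w_S(x)\bigl(1-b(x,x')b(x',x)\bigr). \tag{2}
$$

Note that $0\le b(x,x')b(x',x)<1$.

Let $r_i:=R_T(z_i)$ be the *training residuals*, $R_i:=R_{T\setminus z_i}(z_i)$ the *deleted residuals*, and $w_i:=w_{T\setminus z_i}(x_i)$. Taking $z'=z$ in (1) gives

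$$
r_i=R_i/w_i. \tag{3}
$$

The second regression uses a map $\Phi$ into a separable Hilbert space, with $\|\Phi(x)\|\le1$, and a parameter $\lambda\in(0,1]$. Given labels $u_i$, it minimises

$$
\frac1m\sum_{i=1}^m\bigl(u_i-\theta_0-\langle\theta,\Phi(x_i)\rangle\bigr)^2+\lambda\|\theta\|^2 \tag{4}
$$

and returns $\langle\theta,\Phi(\cdot)\rangle$. We include the intercept $\theta_0$ so that the result does not depend on the units of $y$. Let $\mu$ be the function returned for $u_i=\ln|r_i|$, and $\mu^*$ the function returned for $u_i=\ln|R_i|$.

The ICM with normaliser $\nu$ computes $\alpha=|R_T(z)|e^{-\nu(x)}$ for each calibration example. At significance level $\delta$ it outputs the interval $f_T(x)\pm\hat\alpha e^{\nu(x)}$, where $\hat\alpha$ is the $\lfloor\delta(k+1)\rfloor$-th largest of these values. Its error probability is at most $\delta$ for every $\nu$ computed from $T$ (Papadopoulos et al., 2002, Section 3). Adding a constant to $\nu$ does not change the interval.

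We assume throughout that the labels are noisy: *under $P$, the label has a conditional density given $x$ that is bounded by a constant $D$.* Our bounds are expressed through the size of the test error in units of the noise,

$$
B:=\max\Bigl\{1,\ D\max_{|S|\in\{m-2,\,m-1,\,m\}}\bigl(\mathbf E|R_S(z)|^{p}\bigr)^{1/p}\Bigr\},\qquad p:=2+\ln m, \tag{5}
$$

where $z$ is a new example. If $DR_S(z)$ is sub-Gaussian with a bounded constant, then $B=O(\sqrt{\ln m})$. The rule $f_T$ need not be consistent, and it may nearly interpolate. The letter $C$ denotes absolute constants.

## 3 Reliability of the Deleted Residuals

The following proposition says that, on the logarithmic scale, the $m$ deleted residuals are nearly as good as $m$ independent test errors.

**Proposition 1.** *Let $\Psi(x,u)$ take values in a separable Hilbert space, be 1-Lipschitz in $u\in\mathbb R$, and satisfy $\|\Psi(x,0)\|\le1$; it may depend on $P$. Then*

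$$
\mathbf E\Bigl\|\frac1m\sum_{i=1}^m\Psi\bigl(x_i,\ln|DR_i|\bigr)-\int\Psi\bigl(x,\ln|DR_T(z)|\bigr)\,dP\Bigr\|^2\le\frac{CB^4\ln^2m}{m}, \tag{6}
$$

$$
\mathbf E\Bigl\|\frac1m\sum_{i=1}^m\Psi(x_i,\ln w_i)-\int\Psi\bigl(x,\ln w_T(x)\bigr)\,dP\Bigr\|^2\le\frac{CB^2(1+\Lambda)^2}{m}. \tag{7}
$$

*Proof.* Assume $B<\infty$, rescale the labels so that $D=1$, and put $L:=\ln m$. All conditioning below includes $P$. Let $S$ be a sample of size $m-2$ or $m-1$, and let $z,z'$ be two further examples. Abbreviate

$$
R=R_S(z),\quad R'=R_S(z'),\quad b=b(x,x'),\quad b'=b(x',x),\quad \Delta=bR'.
$$

*Step 1: the coefficients are small.* The prediction $f_{S\cup z'}(x)$ is a combination $\sum_j\beta_jy_j$ whose coefficients depend only on the attributes. Given the attributes, the labels are independent. Each has variance at least $1/12$, the least possible for a density bounded by 1. By symmetry,

$$
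B^2\ge\mathbf E R_{S\cup z'}(z)^2\ge\frac1{12}\mathbf E\sum_j\beta_j^2=\frac{|S|+1}{12}\,\mathbf Eb^2 .
$$

With the Cauchy–Schwarz inequality this gives

$$
\mathbf E\,bb'\le\mathbf Eb^2\le CB^2/m,\qquad \mathbf E|\Delta|\le CB^2/\sqrt m. \tag{8}
$$

*Step 2: reduction to pairs.* This is the usual second-moment calculation for cross-validation (Devroye & Wagner, 1979; Bayle et al., 2020). Let $\psi_S(z)$ be $\Psi(x,\ln|R_S(z)|)$ for (6) and $\Psi(x,\ln w_S(x))$ for (7). Put

$$
\bar\psi_S:=\int\psi_S\,dP,\qquad d(z,z'):=\psi_{S\cup z'}(z)-\psi_S(z),\qquad \bar d(z'):=\int d(z,z')\,P(dz).
$$

The vector to be bounded is $U+V$, where

$$
U:=\frac1m\sum_i\bigl(\psi_{T\setminus z_i}(z_i)-\bar\psi_{T\setminus z_i}\bigr),\qquad V:=\frac1m\sum_i\bigl(\bar\psi_{T\setminus z_i}-\bar\psi_T\bigr).
$$

By convexity, $\mathbf E\|V\|^2\le\mathbf E\|\bar d\|^2$, with $|S|=m-1$.

Two different summands of $U$ have the form $g(z)+e(z,z')$ and $g(z')+e(z',z)$, where now $|S|=m-2$, $g:=\psi_S-\bar\psi_S$ and $e(z,z'):=d(z,z')-\bar d(z')$. Both $g$ and $e$ integrate to zero in their first argument. The expected inner product of the two summands is therefore

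$$
Q(d):=\mathbf E\bigl\langle d(z,z')-\bar d(z'),\ d(z',z)-\bar d(z)\bigr\rangle .
$$

Hence

$$
\mathbf E\|U+V\|^2\le\frac2m\mathbf E\|\psi_{T\setminus z_1}(z_1)\|^2+2|Q(d)|+2\mathbf E\|\bar d\|^2. \tag{9}
$$

Each of $|Q(d)|$ and $\mathbf E\|\bar d\|^2$ is at most $\mathbf E\|d\|^2$, for the corresponding size of $S$.

*Step 3: proof of (7).* Here $\|\psi_S\|\le1+\Lambda$. By (2), $\|d\|\le t:=-\ln(1-bb')\le\Lambda$. Since $bb'=1-e^{-t}\ge t/(1+t)$ and $bb'\le1$, we have $\|d\|^2\le(1+\Lambda)^2bb'$. Now (7) follows from (8) and (9).

*Step 4: the singularity.* We turn to (6). The first term of (9) is at most $CB^2/m$, because

$$
\mathbf E\ln^2|R|\le\int_{-1}^1\ln^2|t|\,dt+\mathbf ER^2\le4+B^2. \tag{10}
$$

By (1), $\|d(z,z')\|\le|A|$, where $A:=\ln|1-\Delta/R|$. Let $\mathbf E_y$ denote expectation given $S$, $x$ and $z'$. Under it $\Delta$ is fixed and $R$ has density at most 1. If $\Delta=0$ then $A=0$. Otherwise the substitution $R=\Delta t$ gives

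$$
\mathbf E_yA^2\le|\Delta|\int_{\mathbb R}\ln^2|1-1/t|\,dt\le C|\Delta|,\qquad
\mathbf E_y\bigl[A^2;\,A<-L\bigr]\le C|\Delta|L^2/m. \tag{11}
$$

For the second bound, substitute $v=1-1/t$ and integrate $\ln^2|v|$ over $|v|<1/m$.

Consider the event

$$
G:=\{\,|R'|\le e^2B,\ \ |\Delta|\ge m^{-2},\ \ A\ge-L\,\},
$$

and split $d=d_1+d_2$ with $d_1:=d\,\mathbf 1_G$. By (5),

$$
\mathbf E[R'^2;\,|R'|>e^2B]\le B^2e^{-2(p-2)}=B^2/m^2 .
$$

So (8) and Cauchy–Schwarz give $\mathbf E[|\Delta|;\,|R'|>e^2B]\le CB^2m^{-3/2}$. Apply (11) to $d$, and then to each of the three ways in which $G$ can fail. This yields

$$
\mathbf E\|d\|^2\le CB^2m^{-1/2},\qquad \mathbf E\|d_2\|^2\le CB^2L^2m^{-3/2}. \tag{12}
$$

The bilinear form behind $Q$ has norm at most 1 on $L^2$. Consequently

$$
|Q(d)-Q(d_1)|\le2\bigl(\mathbf E\|d\|^2\,\mathbf E\|d_2\|^2\bigr)^{1/2}\le CB^2L/m .
$$

Also $\mathbf E\|\bar d\|^2\le2\mathbf E\|\bar d_1\|^2+2\mathbf E\|d_2\|^2$. It remains to treat $d_1$.

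*Step 5: cancellation.* If $\ln|1-t|\ge-L$, then $\bigl|\ln|1-t|\bigr|\le2L|t|$, as one sees by considering $|t|\le1/2$ and $|t|>1/2$ separately. Hence

$$
\|d_1(z,z')\|\le 2L\,|b|\,\frac{|R'|}{|R|}\,\mathbf 1\{|R'|\le e^2B\}. \tag{13}
$$

In $\mathbf E_y\|d_1\|$, the region $|R|>1$ contributes at most $2L|\Delta|$, by (13). Since $|\Delta|\ge m^{-2}$ on $G$, the region $|R|\le1$ contributes at most

$$
|\Delta|\int_{|t|\le m^2}\bigl|\ln|1-1/t|\bigr|\,dt\le CL|\Delta| .
$$

Put $\bar b(x'):=\int|b(x,x')|\,P(dz)$, so that $\mathbf E\bar b^2\le\mathbf Eb^2$. Integrating over $x$, we obtain

$$
\|\bar d_1(z')\|\le CL\,\bar b(x')\,|R'|\,\mathbf 1\{|R'|\le e^2B\}. \tag{14}
$$

Expanding $Q(d_1)$ produces products of three kinds. By (13) and (14), every residual in a denominator cancels:

$$
\begin{aligned}
\|d_1(z,z')\|\,\|d_1(z',z)\|&\le4L^2\,bb',\\
\|d_1(z,z')\|\,\|\bar d_1(z)\|&\le CL^2B\,|b|\,\bar b(x),\\
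\|\bar d_1(z')\|\,\|\bar d_1(z)\|&\le CL^2B^2\,\bar b(x')\,\bar b(x).
\end{aligned}
$$

By (8), each right-hand side has expectation at most $CB^4L^2/m$. By (14), the same bound holds for $\mathbf E\|\bar d_1\|^2$. Substitution in (9) proves (6). □

Neither the kernel nor the ridge parameter enters (6), except through the test error. Step 1 explains why: a linear rule that predicts noisy labels tolerably well cannot depend much on a typical label. The usual stability argument would stop at the first bound in (12) and give only $m^{-1/2}$ in (6). The rate $1/m$ comes from Step 5. There the relative effect of $z'$ on $z$, multiplied by that of $z$ on $z'$, equals $bb'$ whatever the labels are.

## 4 Explicit Form of the Normaliser

For $g\in L^2(P)$ let $\theta[g]$ minimise $\operatorname{Var}(g-\langle\theta,\Phi\rangle)+\lambda\|\theta\|^2$, and put $Mg:=\langle\theta[g],\Phi(\cdot)\rangle$. Thus $Mg$ is what (4) would return from unlimited new examples labelled by $g$. Explicitly,

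$$
\theta[g]=(\Sigma+\lambda I)^{-1}\operatorname{Cov}(\Phi,g),
$$

where $\Sigma$ is the covariance operator of $\Phi(x)$. The intended normaliser is $M\ln|R_T|$.

**Proposition 2.** *For every kernel, every $a>0$ and every $P$ as in Section 2,*

$$
\mathbf E\sup_x\Bigl|\mu-M\ln\frac{|R_T|}{w_T}\Bigr|\le\frac{CB^2(\ln m+\Lambda)}{\lambda^{3/2}\sqrt m},\qquad
\mathbf E\sup_x\bigl|\mu^*-M\ln|R_T|\bigr|\le\frac{CB^2\ln m}{\lambda^{3/2}\sqrt m}.
$$

*Proof.* The output of (4) is linear in the labels and ignores additive constants. By (3) it suffices to treat two cases:

- $u_i=\ln|DR_i|$ and $g=\ln|DR_T|$;
- $u_i=\ln w_i$ and $g=\ln w_T$.

The root mean squares of $u_i$ and $g$ are at most $N$, where $N=3B$ in the first case, as in (10), and $N=\Lambda$ in the second.

Let $\hat\Sigma$ and $\hat v$ be the empirical versions of $\Sigma$ and $v:=\operatorname{Cov}(\Phi,g)$. The minimiser $\hat\theta$ of (4) satisfies

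$$
\hat\theta-\theta[g]=(\hat\Sigma+\lambda I)^{-1}\bigl(\hat v-v-(\hat\Sigma-\Sigma)\theta[g]\bigr). \tag{15}
$$

With $\Phi_0:=\Phi-\int\Phi\,dP$, we have

$$
\hat v-v=\Bigl(\frac1m\sum_i\Phi_0(x_i)u_i-\int\Phi_0\,g\,dP\Bigr)-\Bigl(\frac1m\sum_i\Phi_0(x_i)\Bigr)\Bigl(\frac1m\sum_iu_i\Bigr).
$$

Proposition 1, with $\Psi(x,u)=\Phi_0(x)u/2$, bounds the first term. The second has expected norm at most $N/\sqrt m$.

Comparing $\theta[g]$ with $\theta=0$ gives $\lambda\|\theta[g]\|^2\le\operatorname{Var}g$. In Hilbert–Schmidt norm $\mathbf E\|\hat\Sigma-\Sigma\|^2\le C/m$, since $\Phi$ is bounded. Hence $\mathbf E\|(\hat\Sigma-\Sigma)\theta[g]\|\le CN/\sqrt{\lambda m}$. The inverse in (15) has norm at most $1/\lambda$, and $\|\Phi\|\le1$. The two bounds follow. □

### When Normalising Helps

Judge a normaliser $\langle\theta,\Phi\rangle$ by the criterion it was meant to minimise,

$$
J(\theta):=\operatorname{Var}\bigl(\ln|R_T|-\langle\theta,\Phi\rangle\bigr)+\lambda\|\theta\|^2 .
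$$

Write $\|g\|_M^2:=\operatorname{Cov}(g,Mg)=\langle\theta[g],(\Sigma+\lambda I)\theta[g]\rangle$. This measures the variation of $g$ that the second regression can detect. Completing the square in $J$ gives

$$
J\bigl(\theta[\ln(|R_T|/w_T)]\bigr)-J(0)=\|\ln w_T\|_M^2-\bigl\|\ln|R_T|\bigr\|_M^2 .
$$

So the target of $\mu$ improves on no normalisation exactly when the log error has more detectable variation than $\ln w_T$. The penalty $\|\ln w_T\|_M^2$ does not depend on the labels.

The target of $\mu^*$ minimises $J$ and carries no such penalty. Computing $\mu^*$ requires no refitting, because $1/w_i$ is the $i$-th diagonal entry of $a(K_T+aI)^{-1}$.

### The Bayesian Model

In the *Bayesian model* the attributes have an arbitrary fixed distribution and $y=F(x)+\varepsilon$. Here $F$ is a measurable centred Gaussian process with covariance $K$, and $\varepsilon\sim N(0,a)$; the process, the attributes and the noise terms are independent. Given $T$ and $x$, the error $R_T(z)$ is $N(0,aw_T(x))$. The correct normaliser is therefore

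$$
s(x):=\tfrac12\ln w_T(x).
$$

**Proposition 3.** *In the Bayesian model,*

$$
\mathbf E\sup_x|\mu+Ms|+\mathbf E\sup_x|\mu^*-Ms|\le\frac{C'\ln^2m}{\lambda^{3/2}\sqrt m},
$$

*where $C'$ depends only on $\kappa/a$.*

*Proof.* Given $F$, the examples are i.i.d., with $D=(2\pi a)^{-1/2}$. Gaussian moment bounds give $B^2\le C(1+\kappa/a)\ln m$.

The conditional mean of $\ln|R_T(z)|$ given $T$ and $x$ is $s(x)$ plus a constant. The operator $M$ is linear and annihilates constants, and the distribution of $x$ does not depend on $F$. Hence

$$
\mathbf E\bigl[M\ln|R_T|\bigm|T\bigr]=Ms,\qquad
\mathbf E\Bigl[M\ln\frac{|R_T|}{w_T}\Bigm|T\Bigr]=Ms-2Ms=-Ms .
$$

Both $\mu$ and $\mu^*$ are functions of $T$. The result follows from Proposition 2 and the conditional Jensen inequality. □

Thus $\mu$ has asymptotically the right magnitude and the wrong sign.

For a fixed $t$, the error probability of $f_T(x)\pm te^{\nu(x)}$ given $T$ and $x$ is an increasing function of $s(x)-\nu(x)$. So $\operatorname{Var}(s-\nu)$ measures how unevenly the errors are spread over the objects. Since $\operatorname{Cov}(s,Ms)=\operatorname{Var}(Ms)+\lambda\|\theta[s]\|^2$,

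$$
\operatorname{Var}(s+Ms)\ge\operatorname{Var}s+3\operatorname{Var}(Ms),\qquad
\operatorname{Var}(s-Ms)\le\operatorname{Var}s-\operatorname{Var}(Ms).
$$

By this measure, and up to the error in Proposition 3, the normaliser $\mu$ never helps and $-\mu$ never hurts, whichever two kernels are used. A second regression flexible enough to reproduce $s$ multiplies the unevenness by four.

### Other Priors

The inversion is not peculiar to Gaussian priors or to the logarithm. It also affects the mean absolute residual, which is the scale used by Lei et al. (2018).

Fix the attributes and keep the $N(0,a)$ noise. Let $r_i$ now be the training residuals of the posterior mean under a general prior. Let $p_i$ be the predictive density of $y_i$ given the other labels, and let $W_i$ be the length of the shortest interval of $p_i$-probability $1-\delta$.

**Proposition 4.** *If the prior distribution of $(F(x_1),\dots,F(x_m))$ is log-concave, then*

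$$
\frac{2a(1-\delta)}{W_i}\le\mathbf E\bigl[\,|r_i|\bigm|y_j,\ j\ne i\,\bigr]\le\frac{2a\ln(1/\delta)}{W_i}.
$$

*Proof.* Differentiating the joint density of the labels in $y_i$ gives Tweedie's formula, $r_i=-a\,p_i'(y_i)/p_i(y_i)$ (see Efron, 2011). Convolution preserves log-concavity (Prékopa, 1973), so $p_i$ is log-concave and hence unimodal. The conditional mean of $|r_i|$ is therefore $a\int|p_i'|=2ah$, where $h:=\max p_i$.

Clearly $hW_i\ge1-\delta$. For the other bound, the length of the interval $\{p_i\ge he^{-t}\}$ is concave in $t\ge0$. Hence the decreasing rearrangement of $p_i$ on $[0,\infty)$ is log-concave. Its hazard rate is then nondecreasing and starts at $h$. Its mass beyond $W_i$, which equals $\delta$, is thus at most $e^{-hW_i}$. This gives $hW_i\le\ln(1/\delta)$. □

## 5 Width of the Predictive Regions

We now compare the ICMs with normalisers $j\mu$. The value $j=1$ gives the normalised ICM, $j=0$ the plain one, and $j=-1$ the one with the sign reversed.

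Consider a sequence of Bayesian models with $\kappa$, $a$ and $\delta$ fixed, $m,k\to\infty$, and $\lambda^{-3/2}m^{-1/2}\ln^2m\to0$. The kernels and the distribution of $x$ may vary with $m$. Suppose that, in probability,

- $\operatorname{Var}(s-Ms)\to0$, so that the second regression is flexible enough;
- the distribution of $s(x)$ given $T$ converges weakly to that of a non-constant variable $\xi$.

Let $Z\sim N(0,1)$ be independent of $\xi$, and let $q_j$ be the upper $\delta$-quantile of $e^{(1+j)\xi}|Z|$.

**Proposition 5.** *The half-width at a new object $x$ is*

$$
\sqrt a\,q_j\,e^{-js(x)}+o_P(1).
$$

*For $j=-1$ this is the Bayes half-width, and the normaliser $\mu^*$ has the same limit. The limiting half-widths $\sqrt a\,q_je^{-j\xi}$ compare as follows.*

*(i) If $\xi$ is symmetric about $\xi_0$ and $\delta\le\mathbf P\{|Z|>1\}\approx0.317$, the medians $\sqrt a\,q_je^{-j\xi_0}$ are strictly increasing in $j$.*

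*(ii) If $e^\xi\le q_0$ almost surely, the mean is strictly larger for $j=1$ than for $j=0$.*

*Proof.* By Proposition 3 and the first supposition, after subtracting a constant from $\mu$ we have $\int(\mu+s)^2dP\to0$ in probability. For a calibration example put $Z_i:=R_T(z_i)/\sqrt{aw_T(x_i)}$. Then

$$
\ln(\alpha_i/\sqrt a)=(1+j)s(x_i)+\ln|Z_i|-j(\mu+s)(x_i),
$$

and the last term is small for all but a vanishing fraction of the $i$.

Given $T$ and the attributes, the $Z_i$ are jointly Gaussian with mean 0 and variance 1. The squared correlation of two of them is $bb'$, computed with $S=T$. Its mean is $O(1/m)$ by Step 1 of the proof of Proposition 1, since the mean squared test error is at most $a+\kappa$ at every sample size. So the calibration average of any bounded Lipschitz function of $(s(x_i),Z_i)$ has conditional variance tending to zero in mean. By the law of large numbers for the $x_i$, the empirical distribution of these pairs converges in probability to the law of $(\xi,Z)$.

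The variable $(1+j)\xi+\ln|Z|$ has a positive density, so $\hat\alpha\to\sqrt a\,q_j$ in probability. This proves the formula for the half-width. The argument for $\mu^*$ is the same as for $-\mu$.

(i) Put $\zeta:=\xi-\xi_0$, and let $Q_t$ be the upper $\delta$-quantile of $\ln|Z|+t\zeta$. The medians are $\sqrt a\,e^{\xi_0+Q_{1+j}}$, and $Q_0\ge0$ by the condition on $\delta$. The density $\rho(u)\propto\exp(u-e^{2u}/2)$ of $\ln|Z|$ satisfies

$$
\ln\frac{\rho(Q-u)}{\rho(Q+u)}=e^{2Q}\sinh2u-2u>0\qquad(Q\ge0,\ u>0).
$$

By the symmetry of $\zeta$, for $Q\ge0$ and $t>0$,

$$
\frac{d}{dt}\mathbf P\{\ln|Z|+t\zeta>Q\}=\tfrac12\mathbf E\Bigl[|\zeta|\bigl(\rho(Q-t|\zeta|)-\rho(Q+t|\zeta|)\bigr)\Bigr]>0 .
$$

Hence $Q_0<Q_1<Q_2$.

(ii) Put $\sigma:=e^\xi$, $W:=q_1/\sigma$ and $H(t):=\mathbf P\{|Z|\le t\}$. Then $\mathbf EH(W/\sigma)=1-\delta=\mathbf EH(q_0/\sigma)$. Strict concavity of $H$ on $[0,\infty)$ gives

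$$
0<\mathbf E\bigl[h(\sigma)(W-q_0)\bigr],\qquad h(\sigma):=H'(q_0/\sigma)/\sigma .
$$

The function $h$ increases on $(0,q_0]$, while $W$ decreases in $\sigma$. By Chebyshev's association inequality the expectation is at most $\mathbf Eh(\sigma)\,(\mathbf EW-q_0)$. Hence $\mathbf EW>q_0$. □

For an example, use the RBF kernel $K(x,x')=e^{-(x-x')^2}$ in both regressions, with $a=1/8$ and $\lambda=m^{-1/4}$. With probability $\pi$ an object is *isolated*, that is, uniform on $[m,m^3]$. Otherwise it equals 0.

Then $w_T(0)\to1$ in probability. A new isolated object is at distance at least $\sqrt m$ from all training objects with probability tending to one, so there $w_T\to9$. Thus $s-(1-K(0,\cdot))\ln3\to0$ in $L^2$, and the definition of $M$ gives $\operatorname{Var}(s-Ms)\le\lambda\ln^23+o_P(1)$. Proposition 5 applies, and Table 1 lists the limits it gives.

**Table 1.** Limiting half-widths, in units of $\sqrt a$, at the 90% confidence level

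| $\pi$ | Normaliser | At $x=0$ | At isolated objects | Coverage at isolated objects |
|---|---|---|---|---|
| 1/2 | $\mu$ | 11.53 | 3.84 | 80% |
| 1/2 | none | 3.85 | 3.85 | 80% |
| 1/10 | $\mu$ | 2.29 | 0.76 | 20% |
| 1/10 | none | 1.93 | 1.93 | 48% |
| either | $-\mu$ or $\mu^*$ | 1.64 | 4.93 | 90% |

When isolated objects are common, normalising doubles the mean width and leaves their coverage essentially unchanged. When they are rare, it cuts their coverage by more than half.

## 6 Conclusions

A normaliser trained on the residuals of RR estimates the test error divided by the predictive variance. It responds to uneven noise as intended, but it responds to uneven knowledge of the regression function in the opposite direction. In the Bayesian model, where only the second kind of unevenness is present, its target is the reciprocal of the correct scale. The ICM remains valid throughout, so a check of overall coverage cannot reveal this.

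Training the normaliser on deleted residuals recovers the intended target, at the rate of an independent sample up to logarithmic factors and without a further split of the data.

Our bounds need a regularised second regression, with $\lambda$ somewhat larger than $m^{-1/3}$; they do not cover a second regression that itself overfits. The ordering of the widths is proved only under the conditions of Proposition 5.
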